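\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{A short proof that Ryu, Malitsky-Tam, and Campoy splitting
for linear subspaces converge strongly to the projection onto the intersection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The splitting methods of Ryu, of Malitsky and Tam, and of Campoy find a zero
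of a sum of maximally monotone operators. Bauschke, Singh, and Wang proved that,
for normal cones of closed linear subspaces of a Hilbert space, these methods
converge in norm and solve a best approximation problem. Their proof and its
later generalizations rest on the theory of the methods for monotone operators
and on an orthogonal decomposition of the fixed point set.

We give a short self-contained proof that needs neither. It rests on two
observations about a single projection step. The step can be read as a
reflection, which makes the splitting operator nonexpansive. It also leaves the
component in the intersection unchanged, which gives a conserved quantity and
thereby the limit.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 41A50, 47H09, 65K05; Secondary 47H05, 90C25.

\noindent{\bfseries Keywords:}
best approximation, Campoy splitting, conserved quantity, linear subspace,
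Malitsky-Tam splitting, reflection, Ryu splitting, strong convergence.
}

\section{Introduction}

In all that follows, $n\geq 3$ and
\begin{equation*}
\text{$U_1,\ldots,U_n$ are closed linear subspaces of a real Hilbert space $X$.}
\end{equation*}
The resolvent of the normal cone operator $N_{U_i}$ is the orthogonal projector
$P_i:=P_{U_i}$, and the problem
\begin{equation}
\label{e:prob}
\text{find $x\in X$ with $0\in(N_{U_1}+\cdots+N_{U_n})x$}
\end{equation}
has the solution set
\begin{equation*}
Z:=U_1\cap\cdots\cap U_n.
\end{equation*}
One can solve \eqref{e:prob} with the algorithms of Ryu \cite{Ryu} (for $n=3$),
of Malitsky and Tam \cite{MT}, and of Campoy \cite{Campoy}. Each of them iterates
a relaxation of an operator $T$ on $X^{n-1}$. The general theory promises only
weak convergence to an unspecified solution. Bauschke, Singh, and Wang \cite{BSW}
showed that for \eqref{e:prob} the convergence is \emph{strong}, and that the
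solution found is the \emph{projection onto $Z$} of the first component of the
starting point (Ryu) or of the mean of its components (Malitsky-Tam, Campoy).

The proof in \cite{BSW} imports the nonexpansiveness of $T$ from the convergence
theorems for monotone operators, and invokes a theorem of Baillon, Bruck, and
Reich \cite{BBR}. It then determines $\Fix T$ and its projector for each algorithm.
Bauschke, Moursi, Singh, and Wang \cite{BMSW} revisited the first two algorithms
as preconditioned proximal point methods. Arag\'on-Artacho, Bauschke, Campoy, and
L\'opez-Pastor \cite{ABCL} unified the computation of $\Fix T$ within the graph
framework of \cite{BCN}. Most recently, Dao, Tam, and Truong \cite{DTT} treated
a matrix framework that also allows forward steps. These works cover more
algorithms than we do, but they keep the same plan: obtain averagedness from the
theory for monotone operators, and find the limit by decomposing $\Fix T$
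orthogonally.

\emph{Our purpose is to prove the three main theorems of \cite{BSW} in full,
using only the basic properties of orthogonal projectors and without
determining $\Fix T$.}
Two observations take the place of the two laborious steps.
\begin{itemize}
\item If $x=P_i(a+b)$, then $(a,b)\mapsto(x-a,x-b)$ is a reflection.
The Ryu and Malitsky-Tam operators turn out to be chains of such reflections with
one output discarded, so they are nonexpansive. (Campoy's operator is a
product of reflections by design.)
\item Modulo $Z^\perp$, every $P_i$ is the identity. After erasing the projectors
from the algorithms, one sees that the first component, or the mean, of the
iterate is constant modulo $Z^\perp$. This identifies the limit.
\end{itemize}
The identity $P_ZP_i=P_Z$ behind the second observation is familiar from the
method of alternating projections. The only analytic ingredient is the classical
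Fact~\ref{f:BBR}, and we include its proof.

Section~\ref{sec:aux} contains the tools, and Section~\ref{sec:algs} states the
algorithms. The convergence theorems and their affine versions are proved in
Section~\ref{sec:main}. Section~\ref{sec:end} closes the paper.

Product spaces carry the norm given by $\|\bz\|^2=\sum_i\|z_i\|^2$, and
``$\to$'' means convergence in norm. For $a,b\in X$, we write
\begin{equation*}
a\equiv b\quad:\Leftrightarrow\quad a-b\in Z^\perp
\quad\Leftrightarrow\quad P_Za=P_Zb.
\end{equation*}
This equivalence relation is preserved by linear combinations and by limits.

\section{Auxiliary results}
\label{sec:aux}

\subsection{Projections}

Since $a-P_ia\in U_i^\perp\subseteq Z^\perp$, we have
\begin{equation}
\label{e:erase}
(\forall a\in X)(\forall i\in\{1,\ldots,n\})\quad P_ia\equiv a.
\end{equation}
The next lemma says that the reflection of $X^m$ in the subspace
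$\{(u,\ldots,u)\mid u\in U\}$ preserves the norm. This is the reflection used in
\cite{Campoy}.

\begin{lemma}
\label{l:refl}
Let $U$ be a closed linear subspace of $X$, let $a_1,\ldots,a_m\in X$, and set
$x:=\tfrac{2}{m}P_U(a_1+\cdots+a_m)$. Then
$\sum_{j}\|a_j\|^2=\sum_{j}\|x-a_j\|^2$. In particular,
\begin{equation}
\label{e:pair}
x=P_U(a+b)\quad\Rightarrow\quad \|a\|^2+\|b\|^2=\|x-a\|^2+\|x-b\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $s:=a_1+\cdots+a_m$. The two sums differ by
$m\|x\|^2-2\scal{x}{s}=2\scal{x}{P_Us-s}$, which is $0$ because $x\in U$.
\end{proof}

\subsection{Linear nonexpansive iterations}

Given a linear operator $T$ on $X^{n-1}$, a number $0<\lambda<1$, and
$\bz_0=(z_{0,1},\ldots,z_{0,n-1})\in X^{n-1}$, consider the iteration
\begin{equation}
\label{e:iter}
(\forall k\in\mathbb{N})\quad \bz_{k+1}:=(1-\lambda)\bz_k+\lambda T\bz_k.
\end{equation}
The following special case of a result in \cite{BBR} is well known. The proof
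is the standard one, modelled on the proofs of the mean ergodic theorem and of
Halperin's theorem \cite{Halperin}; see \cite{BBG} for variable $\lambda$.

\begin{fact}
\label{f:BBR}
If $T$ is linear and nonexpansive, then $\bz_k\to P_{\Fix T}\bz_0$.
\end{fact}
\begin{proof}
Set $D:=\Id-T$ and $L:=\Id-\lambda D$, so that $\bz_k=L^k\bz_0$, and let $R$ be
the closure of $\ran D$. For every $\bz$, expanding $\|\bz-D\bz\|^2\leq\|\bz\|^2$
gives
\begin{equation}
\label{e:D}
\|D\bz\|^2\leq 2\scal{\bz}{D\bz},
\quad\text{and hence}\quad
\lambda(1-\lambda)\|D\bz\|^2\leq\|\bz\|^2-\|L\bz\|^2.
\end{equation}
The second inequality shows that $\|L\|\leq 1$ and, by telescoping, that
$\sum_k\|DL^k\bz\|^2<\infty$. Thus $L^kD\bz=DL^k\bz\to 0$. As $\|L^k\|\leq 1$, it
follows that $L^k\to 0$ pointwise on $R$. The first inequality shows that
$R^\perp\subseteq\ker D=\Fix T=\Fix L$. Therefore $L^k\bz\to P_{R^\perp}\bz$ for
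every $\bz$. For $\bz\in\Fix T$ this reads $\bz=P_{R^\perp}\bz$, so
$R^\perp=\Fix T$.
\end{proof}

\begin{corollary}
\label{c:key}
Let $T\colon X^{n-1}\to X^{n-1}$, $M\colon X^{n-1}\to U_1\times\cdots\times U_n$,
and $\ell\colon X^{n-1}\to X$ be continuous linear operators such that, for every
$\bz\in X^{n-1}$,
\begin{enumerate}[(i)]
\item $\|T\bz\|\leq\|\bz\|$;
\item $\ell(T\bz)\equiv\ell(\bz)$;
\item if $T\bz=\bz$, then $M\bz=(x,\ldots,x)$ for some $x\equiv\ell(\bz)$.
\end{enumerate}
Set $p:=\ell(\bz_0)$. Then $\bz_k\to\bar{\bz}:=P_{\Fix T}\bz_0$ and
$M\bz_k\to M\bar{\bz}=(P_Zp,\ldots,P_Zp)$.
\end{corollary}
\begin{proof}
By (i) and Fact~\ref{f:BBR}, $\bz_k\to\bar{\bz}$, and so $M\bz_k\to M\bar{\bz}$.
By (ii) and \eqref{e:iter}, $\ell(\bz_k)\equiv p$ for all $k$, and so
$\ell(\bar{\bz})\equiv p$. By (iii), $M\bar{\bz}=(x,\ldots,x)$ with $x\equiv p$.
Since $x$ lies in every $U_i$, we get $x=P_Zx=P_Zp$.
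\end{proof}

\section{Ryu, Malitsky-Tam, and Campoy splitting}
\label{sec:algs}

We state the algorithms directly for problem \eqref{e:prob}. From
$\bz=(z_1,\ldots,z_{n-1})$, each of them computes a vector
\begin{equation*}
M\bz:=(x_1,\ldots,x_n)\in U_1\times\cdots\times U_n
\end{equation*}
and then $T\bz$. The \emph{governing sequence} is given by \eqref{e:iter}, and
the \emph{shadow sequence} is $(M\bz_k)_{k\in\mathbb{N}}$. In all three cases, it
is evident from the formulas below that $M$ and $T$ are continuous and linear,
and that
\begin{equation}
\label{e:cons}
T\bz=\bz\quad\Leftrightarrow\quad x_1=\cdots=x_n.
\end{equation}

\subsection{Ryu splitting}

In the method of \cite{Ryu}, $n=3$ and
\begin{equation}
\label{e:Ryu}
\begin{gathered}
x_1:=P_1z_1,\qquad x_2:=P_2(x_1+z_2),\qquad x_3:=P_3(x_1-z_1+x_2-z_2),\\
T\bz:=(z_1+x_3-x_1,\;z_2+x_3-x_2).
\end{gathered}
\end{equation}

\subsection{Malitsky-Tam splitting}

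The method of \cite{MT} is defined by
\begin{equation}
\label{e:MT}
\begin{aligned}
x_1&:=P_1z_1,\\
x_i&:=P_i(x_{i-1}-z_{i-1}+z_i) &&(2\leq i\leq n-1),\\
x_n&:=P_n(x_{n-1}-z_{n-1}+x_1),\\
(T\bz)_i&:=z_i+x_{i+1}-x_i &&(1\leq i\leq n-1).
\end{aligned}
\end{equation}

\subsection{Campoy splitting}

Denote the mean of the components of $\bz$ by
\begin{equation*}
\mu(\bz):=\tfrac{1}{n-1}(z_1+\cdots+z_{n-1}).
\end{equation*}
The method of \cite{Campoy}, normalized as in \cite{BSW}, is defined by
\begin{equation}
\label{e:C}
x_n:=P_n\mu(\bz),\qquad
x_i:=P_i(2x_n-z_i),\qquad
(T\bz)_i:=z_i+2(x_i-x_n)\qquad(1\leq i\leq n-1).
\end{equation}
For this method, \cite{BSW} takes $(x_n,\ldots,x_n)$ as the shadow; our $M$
records the other projections as well.

\section{Main results}
\label{sec:main}

For each algorithm, we apply Lemma~\ref{l:refl} and \eqref{e:erase} once to every
projection. The theorem then follows from Corollary~\ref{c:key}.

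\subsection{Ryu splitting}

Here $n=3$, and $M$ and $T$ are given by \eqref{e:Ryu}.

\begin{lemma}
\label{l:Ryu}
For every $\bz\in X^2$, we have $\|\bz\|^2=\|T\bz\|^2+\|x_2-x_1\|^2$ and
$x_3\equiv x_1\equiv z_1$.
\end{lemma}
\begin{proof}
Apply \eqref{e:pair} to the pairs $(0,z_1)$, $(x_1,z_2)$, and $(x_1-z_1,x_2-z_2)$:
\begin{align*}
\|z_1\|^2&=\|x_1\|^2+\|x_1-z_1\|^2,\\
\|x_1\|^2+\|z_2\|^2&=\|x_2-x_1\|^2+\|x_2-z_2\|^2,\\
\|x_1-z_1\|^2+\|x_2-z_2\|^2&=\|T\bz\|^2.
\end{align*}
Adding gives the norm identity. By \eqref{e:erase}, $x_1\equiv z_1$ and
$x_2-z_2\equiv x_1$, whence $x_3\equiv x_1$.
\end{proof}

\begin{theorem}{\bf (convergence of Ryu splitting)}
\label{t:Ryu}
Let $0<\lambda<1$ and $\bz_0\in X^2$, and set $p:=z_{0,1}$. Then the sequence
\eqref{e:iter} satisfies
\begin{equation*}
\bz_k\to\bar{\bz}:=P_{\Fix T}\bz_0
\quad\text{and}\quad
M\bz_k\to M\bar{\bz}=(P_Zp,P_Zp,P_Zp).
\end{equation*}
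\end{theorem}
\begin{proof}
Use Corollary~\ref{c:key} with $\ell(\bz):=z_1$. Lemma~\ref{l:Ryu} gives (i), and
also (ii) since $\ell(T\bz)-\ell(\bz)=x_3-x_1\equiv 0$. Condition (iii) follows
from \eqref{e:cons} and $x_1\equiv z_1$.
\end{proof}

\subsection{Malitsky-Tam splitting}

Here $M$ and $T$ are given by \eqref{e:MT}.

\begin{lemma}
\label{l:MT}
For every $\bz\in X^{n-1}$, we have $\|\bz\|^2=\|T\bz\|^2+\|x_n-x_1\|^2$.
Moreover, $x_i\equiv z_i$ for $1\leq i\leq n-1$, and $x_n\equiv x_1$.
\end{lemma}
\begin{proof}
Set $y_i:=x_i-z_i$ for $1\leq i\leq n-1$, so that $(T\bz)_i=x_{i+1}-y_i$. Apply
\eqref{e:pair} to the pairs $(0,z_1)$, $(y_{i-1},z_i)$, and $(y_{n-1},x_1)$:
\begin{align*}
\|z_1\|^2&=\|x_1\|^2+\|y_1\|^2,\\
\|y_{i-1}\|^2+\|z_i\|^2&=\|(T\bz)_{i-1}\|^2+\|y_i\|^2\qquad(2\leq i\leq n-1),\\
\|y_{n-1}\|^2+\|x_1\|^2&=\|(T\bz)_{n-1}\|^2+\|x_n-x_1\|^2.
\end{align*}
Adding gives the norm identity. By \eqref{e:erase},
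$0\equiv y_1\equiv y_2\equiv\cdots\equiv y_{n-1}\equiv x_n-x_1$.
\end{proof}

\begin{theorem}{\bf (convergence of Malitsky-Tam splitting)}
\label{t:MT}
Let $0<\lambda<1$ and $\bz_0\in X^{n-1}$, and set $p:=\mu(\bz_0)$. Then the
sequence \eqref{e:iter} satisfies
\begin{equation*}
\bz_k\to\bar{\bz}:=P_{\Fix T}\bz_0
\quad\text{and}\quad
M\bz_k\to M\bar{\bz}=(P_Zp,\ldots,P_Zp).
\end{equation*}
In particular, if $\bz_0=(x_0,\ldots,x_0)$, then every component of $M\bz_k$
tends to $P_Zx_0$.
\end{theorem}
\begin{proof}
Use Corollary~\ref{c:key} with $\ell:=\mu$. Lemma~\ref{l:MT} gives (i), and also
(ii) since $\mu(T\bz)-\mu(\bz)=\tfrac{1}{n-1}(x_n-x_1)\equiv 0$. Condition (iii)
follows from \eqref{e:cons} and $x_i\equiv z_i$ for $1\leq i\leq n-1$.
\end{proof}

\begin{remark}{\bf (chains of reflections)}
Append a zero to $\bz$ to obtain a vector in $X^n$. Each use of \eqref{e:pair}
above reflects two coordinates and leaves the others alone. Ryu splitting acts
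on the coordinates $\{3,1\},\{3,2\},\{1,2\}$, in this order, and ends at
$(T\bz,x_2-x_1)$. Malitsky-Tam splitting acts on
$\{n,1\},\{1,2\},\ldots,\{n-1,n\}$ and ends at $(T\bz,x_n-x_1)$. We claim no
novelty for the resulting norm identities themselves. They are equality cases of
known estimates for monotone operators (see \cite{Ryu}, \cite{MT}, and
\cite[Lemma~3.7]{DTT}), and a finite-dimensional version for graphs is derived by
matrix calculus in \cite[proof of Theorem~3.2]{ALP}.
\end{remark}

\subsection{Campoy splitting}

Here $M$ and $T$ are given by \eqref{e:C}.

\begin{lemma}
\label{l:C}
For every $\bz\in X^{n-1}$, we have $\|T\bz\|=\|\bz\|$ and
$\mu(T\bz)\equiv\mu(\bz)\equiv x_n$.
\end{lemma}
\begin{proof}
Set $y_i:=2x_n-z_i$ for $1\leq i\leq n-1$, so that $(T\bz)_i=2P_iy_i-y_i$.
Lemma~\ref{l:refl}, first with $m=n-1$ and then with $m=1$, gives
$\|\bz\|^2=\sum_i\|y_i\|^2=\|T\bz\|^2$. By \eqref{e:erase}, $x_n\equiv\mu(\bz)$
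and $(T\bz)_i\equiv y_i$, whence $\mu(T\bz)\equiv 2x_n-\mu(\bz)\equiv\mu(\bz)$.
\end{proof}

\begin{theorem}{\bf (convergence of Campoy splitting)}
\label{t:C}
Let $0<\lambda<1$ and $\bz_0\in X^{n-1}$, and set $p:=\mu(\bz_0)$. Then the
sequence \eqref{e:iter} satisfies
\begin{equation*}
\bz_k\to\bar{\bz}:=P_{\Fix T}\bz_0
\quad\text{and}\quad
M\bz_k\to M\bar{\bz}=(P_Zp,\ldots,P_Zp).
\end{equation*}
\end{theorem}
\begin{proof}
Use Corollary~\ref{c:key} with $\ell:=\mu$. Lemma~\ref{l:C} gives (i) and (ii).
Condition (iii) follows from \eqref{e:cons} and $x_n\equiv\mu(\bz)$.
\end{proof}

This completes the proof of the three main theorems of \cite{BSW}.

\subsection{Extension to the consistent affine case}

As in \cite[Section~4.4]{BSW}, a translation handles closed affine subspaces
$V_i=v+U_i$ with a common point $v$; their intersection is $V=v+Z$. Fix one of
the three algorithms, with $\ell$ as in the proof of its theorem. Let $M'$ and
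$T'$ arise from $M$ and $T$ upon replacing each $P_i$ by $P_{V_i}$. For $x\in X$,
set $e(x):=(x,0)$ for Ryu splitting and $e(x):=(x,\ldots,x)\in X^{n-1}$
otherwise, so that $\ell(e(x))=x$. Substituting $P_{V_i}(a+v)=P_ia+v$ successively
into \eqref{e:Ryu}, \eqref{e:MT}, or \eqref{e:C} gives
\begin{equation}
\label{e:shift}
M'(\bz+e(v))=M\bz+(v,\ldots,v)
\quad\text{and}\quad
T'(\bz+e(v))=T\bz+e(v).
\end{equation}
Thus $\Fix T'=e(v)+\Fix T$, and if $(\bz_k)$ is a governing sequence for $T'$,
then $(\bz_k-e(v))$ is one for $T$. Consequently, $\bz_k\to P_{\Fix T'}\bz_0$,
and every component of $M'\bz_k$ tends to
\begin{equation*}
v+P_Z\big(\ell(\bz_0)-v\big)=P_V\big(\ell(\bz_0)\big).
\end{equation*}

\section{Conclusion}
\label{sec:end}

For linear subspaces, the convergence of Ryu, Malitsky-Tam, and Campoy splitting
comes down to one classical fact about linear iterations and two properties of a
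single projection: the associated reflection preserves the norm, and the
component in $Z$ does not change. No monotone operator theory, weak convergence,
or closedness of sums of subspaces is involved, and the projector onto $\Fix T$
never has to be computed.

The argument says nothing about rates or about affine subspaces without a common
point. For recent work on these questions, see \cite{ALP} and \cite{CLT},
respectively.

\end{document}
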